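# On the Complexity of Weighted Nucleoli of NTU-Games Defined by Multiple Objective Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Christensen, Lind and Tind associated an NTU-game with every multiple objective linear program. Its nucleolus is a single point, is obtained from $2n$ linear programs when there are $n$ objectives, and is characterized by two axioms. Their excess is a gain per member. We determine how far these results extend when the excess of a coalition with $t$ members is multiplied by a weight $f(t)>0$, where $f(1)=1$. The choice $f(t)=t$ is the one that extends Schmeidler's nucleolus.

If no weight exceeds 1, nothing changes. Otherwise the nucleolus may have exponentially many points, and the two axioms are incompatible. If, in addition, the weights are rational and computable in polynomial time, then recognizing a point of the nucleolus is $\mathrm{coNP}^{\mathrm{PP}}$-complete, and finding one is $\mathrm{NP}^{\mathrm{PP}}$-hard even when it is unique. Thus any increase of a single weight above 1 moves the recognition problem from polynomial time to outside the polynomial hierarchy, unless that hierarchy collapses.

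**Key Words:** Multiple Objective Linear Programs, Weighted Nucleolus, NTU-games, Counting Complexity.

## 1 Introduction

The nucleolus of Schmeidler (1969) is defined by comparing lists with one entry for each coalition, so an efficient algorithm must avoid looking at most of the entries. Christensen, Lind and Tind (1996) found a large class of games with non-transferable utility (NTU) where this is possible. They regard the $n$ objectives of a multiple objective linear program (MOLP) as players, and show that only the $n$ one-player coalitions matter. From this they obtain uniqueness, an algorithm using at most $2n$ linear programs, and a characterization by inclusion in the least core and the reduced game property.

There is, however, more than one way to measure excess in an NTU-game, see Kalai (1975). On games with transferable utility (TU), the measure of Christensen et al. gives the per capita nucleolus of Grotte (1970). To recover Schmeidler's nucleolus one must multiply it by the size of the coalition. The distinction also matters to a decision maker, who may regret missing a gain in ten objectives more than missing the same gain in one. For TU-games, weights depending on the size were studied by Wallmeier (1983), and more general weights by Derks and Haller (1999). It is therefore natural to ask which weights the three results can tolerate.

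In this article we answer the question for all positive weights depending on coalition size. The results survive if no coalition weighs more than an individual, and then the solution itself is unchanged. In every other case uniqueness and the axioms fail, and the nucleolus can be made to select, among exponentially many Boolean formulas, one with the fewest satisfying assignments. For weights computable in polynomial time this leads to completeness for $\mathrm{coNP}^{\mathrm{PP}}$.

The closest earlier complexity results all lie within the polynomial hierarchy. Faigle, Kern and Kuipers (1998) proved NP-hardness of the nucleolus of spanning tree games. Greco, Malizia, Palopoli and Scarcello (2015) showed that the nucleolus of a TU-game with a polynomial-time worth function can be recognized in $\mathrm{P}^{\mathrm{NP}}$, and that this bound is tight. For NTU-games given by mixed-integer constraints, Greco et al. (2010) located problems about the core and the bargaining set in the first three levels of the hierarchy. Martínez Mori and Toriello (2025) proved that core membership is coNP-complete for NTU linear production games. We know of no earlier result placing a nucleolus above the polynomial hierarchy. That an NTU nucleolus need not be unique in general goes back to Kalai (1975).

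Section 2 gives the definitions, and section 3 treats the harmless weights. Section 4 contains the construction, which is illustrated in section 5. The complexity bounds are proved in section 6, and section 7 collects the results in a characterization.

## 2 Concepts from Game Theory and Complexity Theory

Let $N=\{1,\dots,n\}$. An MOLP consists of a non-empty polytope $\mathcal A=\{x\mid Ax\le b,\ x\ge 0\}$ and a matrix $C$ whose $n$ rows are the objectives to be maximized. Put $Z=C\mathcal A$, and let $z_i^*=\max_{z\in Z}z_i$ define the ideal point.

The characteristic set $V_S$ of a coalition $S\ne\emptyset$ is the projection of $Z-\mathbb R^N_+$ on $\mathbb R^S$. A game in $\mathcal G^{MOLP}$ consists of these sets and a *payoff set* $X$, which is a non-empty polytope in $V_N$. The excess of Christensen et al. is

$$h_S(z)=\max_{z'\in Z}\ \min_{i\in S}\,(z'_i-z_i).$$

For $z\in X$ and $i\in S$ we have

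$$0\le h_S(z)\le h_{\{i\}}(z)=z_i^*-z_i. \tag{1}$$

A *weight function* is a map $f$ from the positive integers to the positive reals with $f(1)=1$. From now on the excess of $S$ means

$$h^f_S(z)=f(|S|)\,h_S(z).$$

In a TU-game with worth function $v$, the largest equal gain available to the members of $S$ is $(v(S)-\sum_{i\in S}z_i)/|S|$. Hence $f(t)=t$ corresponds to Schmeidler's excess.

Let $\theta_f(z)$ list the $2^n-1$ excesses in non-increasing order. The *least core* $Lcore_f$ is the set of points of $X$ minimizing the first entry of $\theta_f$. The *nucleolus* $Nu_f$ is the set minimizing $\theta_f$ in the lexicographic order $\le_L$. By continuity and compactness, $\emptyset\ne Nu_f\subseteq Lcore_f$. We write $Nu$ for the case $f\equiv1$.

We shall often use the following description of the order. Two sorted lists of equal length are compared at the largest number whose multiplicities in the lists differ, and the list with the smaller multiplicity comes first. In particular, entries common to both lists may be cancelled.

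In computational statements the data are rational and $X=Z$. We call $f$ *polynomial-time computable* if $f(t)$ is rational and can be computed in time polynomial in $t$. For a fixed $f$, the *recognition problem* asks, given an MOLP and a rational vector $z$, whether $z\in Nu_f$.

A function is in $\#\mathrm P$ if it counts the polynomially long witnesses accepted by a polynomial-time test. The class $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}^{\#\mathrm P}$ consists of the problems solvable in non-deterministic polynomial time with an oracle for such counts. Their complements form $\mathrm{coNP}^{\mathrm{PP}}$. We use two known results.

- The following problem, E-MAJSAT, is $\mathrm{NP}^{\mathrm{PP}}$-complete (Littman, Goldsmith and Mundhenk 1998). Given a Boolean formula $\psi(a,b)$ in two blocks of variables, is there an $a$ for which more than half of all $b$ satisfy $\psi$?
- The polynomial hierarchy is contained in $\mathrm P^{\mathrm{PP}}$ (Toda 1991). Hence a $\mathrm{coNP}^{\mathrm{PP}}$-hard problem lies outside the hierarchy unless the hierarchy collapses.

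## 3 Weights that Leave the Nucleolus Unchanged

The positive half of the answer is a small extension of Lemma 4 of Christensen et al. (1996).

**Theorem 1:** If $f(t)\le1$ for all $t$, then $Nu_f=Nu$ on $\mathcal G^{MOLP}$, and this set is a singleton.

*Proof:* Let $z\in X$ lexicographically minimize the sorted list of the $n$ individual excesses. Take $z'\in X$ with $z'\ne z$, and put

$$I=\{i\mid z_i\ne z'_i\},\qquad \alpha=\max_{i\in I}(z_i^*-z_i),\qquad \alpha'=\max_{i\in I}(z_i^*-z'_i).$$

Suppose $\alpha'\le\alpha$. At $(z+z')/2$ every player in $I$ then has excess below $\alpha$, and the other individual excesses are unchanged. This contradicts the choice of $z$, so $\alpha<\alpha'$.

Coalitions disjoint from $I$ have the same excess at $z$ and $z'$. By (1) and $f\le1$, the largest excess of the remaining coalitions is $\alpha$ at $z$ and $\alpha'$ at $z'$. Hence $\theta_f(z)<_L\theta_f(z')$. Thus $Nu_f=\{z\}$ for every such $f$, including $f\equiv1$. □

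## 4 Games in which the Nucleolus Counts

Throughout this section some weight exceeds 1. Let $s\ge2$ be the least integer with $f(s)>1$, and put $\rho=f(s)$.

Let $m\ge1$, $p\ge2$ and $d=m+p$. Write the vertices of the cube $[-1,1]^d$ as $v=(u,w)$ with $u\in\{\pm1\}^m$ and $w\in\{\pm1\}^p$. For an arbitrary set $\Phi$ of vertices define

$$\kappa(u)=\big|\{w\mid (u,w)\in\Phi\}\big|.$$

We construct a game whose least core has one point for each $u$, and whose nucleolus minimizes $\kappa(u)$.

Two familiar devices enter. Minimizing a concave function forces a choice among the vertices of a cube, as in Raghavachari (1969). Vertices are cut off by shallow inequalities, as in the cropped cube of Chvátal, Cook and Hartmann (1989). Here the cuts serve to control the multiplicity of one entry of $\theta_f$.

*Players.* There is a pair of players $j^+,j^-$ for each $j=1,\dots,d$, and a set $D$ of $s-2$ further players. Thus $n=2d+s-2$. The players of the pairs $j\le m$ are called *choosers*, and those of the pairs $j>m$ *counters*. Let $\mathcal T$ consist of the coalitions

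$$T_j=\{j^+,j^-\}\cup D\qquad(j\le m),$$

which have $s$ members, together with the singletons of all counters.

*Constants.* Put $F=\max_{t\le n}f(t)$ and

$$K=\max\Big\{3F+1,\ \frac{\rho+1}{\rho-1}\Big\},\qquad L=\rho(K-1),\qquad M=nL+\frac{4KF}{f(d)}.$$

Then

$$L\ge K+1,\qquad L\ge 3F,\qquad M\ge nL,\qquad \frac{4KF}{M-L}\le f(d). \tag{2}$$

For $T\in\mathcal T$ define $\sigma^T\in\mathbb R^N$ as follows. Players outside $T$ receive $-M$. Members of $T$ receive $K$ if $T$ is some $T_j$, and $L$ if $T$ is the singleton of a counter.

*The program.* The decision variables are $y\in\mathbb R^d$ and $\mu_T\ge0$ for $T\in\mathcal T$. With $\varepsilon=\sum_T\mu_T$, the constraints are

$$|y_j|+\varepsilon\le1\qquad(j=1,\dots,d), \tag{3}$$

$$v\cdot y\le d-\tfrac12\qquad(v\in\{\pm1\}^d\setminus\Phi). \tag{4}$$

The vector of objectives is

$$z=By+\sum_{T\in\mathcal T}\mu_T\sigma^T,$$

where $By$ gives $\pm y_j$ to a chooser $j^\pm$, gives $\pm2y_j$ to a counter $j^\pm$, and gives 0 to the members of $D$. Writing $y$ as a difference of two vectors in $[0,1]^d$ puts the program in the form of section 2. Let $\Gamma(\Phi)$ be the resulting game with $X=Z$.

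Every $\sigma^T$ belongs to $Z$. The ideal value is $L$ for a counter and $K$ for every other player. For any two distinct counters $g,g'$,

$$\sigma^T_g+\sigma^T_{g'}\le L-M<0\qquad(T\in\mathcal T). \tag{5}$$

For $u\in\{\pm1\}^m$, let $z^u$ be the payoff of the feasible decision $y=(-u,0)$, $\mu=0$. At $z^u$ the chooser $j^{u_j}$ receives $-1$, the chooser $j^{-u_j}$ receives $1$, and everyone else receives 0.

**Lemma 2:** The least core of $\Gamma(\Phi)$ is $\{z^u\mid u\in\{\pm1\}^m\}$.

*Proof:* We first show that the largest excess at $z^u$ is $L$.

- The singleton of a counter has excess exactly $L$.
- The coalition $T_j$ has a member who already receives 1. By (1) its excess is at most $\rho(K-1)=L$.
- A proper subcoalition of $T_j$ has weight at most 1, by the choice of $s$. Its excess is at most $K+1\le L$.
- Let $S$ be contained in no member of $\mathcal T$. Then $\sum_{i\in S}\sigma_i^T\le nL-M\le0$ for all $T$, so $\sum_{i\in S}z'_i\le2|S|$ for all $z'\in Z$. At every $z'$, therefore, some member of $S$ gains at most 3. The excess of $S$ is at most $3F\le L$.

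Conversely, let $z$ be the payoff of a feasible $(y,\mu)$, and suppose that no excess at $z$ exceeds $L$. Then $z_g\ge0$ for each counter $g$. For $j>m$, (5) gives

$$0\le z_{j^+}+z_{j^-}\le\varepsilon(L-M).$$

Hence $\varepsilon=0$, and $y_j=0$ for $j>m$. For $j\le m$, the alternative $\sigma^{T_j}$ shows that

$$\rho(K-|y_j|)\le h^f_{T_j}(z)\le L=\rho(K-1).$$

So $|y_j|=1$, and $z$ is one of the points $z^u$. □

The least core does not depend on $\Phi$, but the choice within it does.

**Theorem 3:** In $\Gamma(\Phi)$, if $\kappa(u)<\kappa(u')$, then $\theta_f(z^u)<_L\theta_f(z^{u'})$. Consequently

$$Nu_f\subseteq\{z^u\mid u\text{ minimizes }\kappa\}.$$

If $\Phi=\{\pm1\}^d$, then $Nu_f$ consists of all $2^m$ points $z^u$.

*Proof:* Suppose first that $\Phi=\{\pm1\}^d$, so that (4) is absent. Interchanging two choosers $j^+$ and $j^-$ fixes every $\sigma^T$ and amounts to changing the sign of $y_j$. It is therefore a symmetry of the game. These symmetries carry any $z^u$ to any other, so the last assertion follows from Lemma 2.

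Now let $\Phi$ be arbitrary. We divide the coalitions at $z^u$ into three types.

*Type 1: $S$ is disjoint from some pair $\{j^+,j^-\}$.* In a decision satisfying (3), replace $y_j$ by 0. This preserves (3) and the payoffs to $S$, and it gives $v\cdot y\le d-1$ for all vertices $v$. Hence $h_S$ is the same as in the game without (4). The symmetries of that game preserve both the sizes of coalitions and the family of coalitions of type 1. The sorted list of excesses of type 1 is therefore independent of $u$.

*Type 2: $S=\{j^{v_j}\mid j=1,\dots,d\}$, where $v=(u,w)$ for some $w$.* Suppose that a decision $(y,\mu)$ gives every member of $S$ a gain of at least $t$. Add these $d$ inequalities with multiplier 1 for choosers and $\frac12$ for counters. Each $T\in\mathcal T$ contains at most one member of $S$, so the coefficient of $\mu_T$ in the sum is at most $L-M/2\le0$. We obtain

$$\Big(m+\frac p2\Big)t\le m+v\cdot y.$$

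Since $v\cdot y\le d=m+p$, it follows that $h_S(z^u)\le2$. If $v\notin\Phi$, then (4) gives $h_S(z^u)<2$. If $v\in\Phi$, then $y=v$, $\mu=0$ is feasible and gives every member a gain of 2. Thus exactly $\kappa(u)$ coalitions of type 2 have excess $2f(d)$, and the others have less.

*Type 3: all remaining coalitions.* Such an $S$ meets every pair. It also contains both players of a pair of counters, or a chooser $j^{-u_j}$, or a member of $D$.

In the first case the payoffs of the two counters have a non-positive sum throughout $Z$, so $h_S(z^u)=0$.

In the other two cases, take a decision attaining $h_S(z^u)\ge0$. As $p\ge2$, the coalition contains two counters, and both receive non-negative payoffs. By (5),

$$0\le4-\varepsilon(M-L).$$

A chooser $j^{-u_j}$ or a member of $D$ gains at most $\varepsilon K$. Using (2), we get

$$h_S^f(z^u)\le\frac{4KF}{M-L}\le f(d)<2f(d).$$

To compare $z^u$ with $z^{u'}$, cancel the entries of type 1. No remaining entry exceeds $2f(d)$, and this number occurs $\kappa(u)$ times in one list and $\kappa(u')$ times in the other. This proves the first assertion, and the inclusion follows from Lemma 2. □

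## 5 An Example

Take $f(t)=t$, $m=1$ and $p=2$. There are six players, which we list as $1^+,1^-,2^+,2^-,3^+,3^-$. The constants are $K=19$, $L=36$ and $M=368$. Let $\Phi$ contain every vertex except $(1,1,1)$, so that (4) is the single constraint

$$y_1+y_2+y_3\le\tfrac52.$$

The least core has two points, at both of which the largest excess is 36. The coalitions of type 2 are as follows.

| Payoff | Coalitions of type 2 | Excesses |
|---|---|---|
| $(-1,1,0,0,0,0)$ | $\{1^+,2^\pm,3^\pm\}$ | $6,\ 6,\ 6,\ 21/4$ |
| $(1,-1,0,0,0,0)$ | $\{1^-,2^\pm,3^\pm\}$ | $6,\ 6,\ 6,\ 6$ |

The value $21/4$ belongs to $\{1^+,2^+,3^+\}$ and is attained at $y=(\frac34,\frac78,\frac78)$. The nucleolus $Nu_f$ is the first payoff, whereas $Nu$ is the origin.

The constraint that decides the matter is slack at both candidates and has no effect on the ideal point. It acts only by lowering one entry in the list of excesses.

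## 6 Computation of the Weighted Nucleolus

### 6.1 An Upper Bound

Two obstacles must be removed. The excesses are concave, so the usual sequence of linear programs is not available to bound the size of a solution. Moreover, two lists may first differ after exponentially many distinct entries.

**Lemma 4:** If $f$ is polynomial-time computable, every point of $Nu_f$ is rational, with encoding length bounded by a polynomial in that of the MOLP.

*Proof:* Let $C_S$ consist of the rows of $C$ indexed by $S$. By linear programming duality,

$$h_S(z)=\min\Big\{\pi b-\lambda z_S\ \Big|\ \pi\ge0,\ \lambda\ge0,\ \sum_{i\in S}\lambda_i=1,\ \pi A\ge\lambda C_S\Big\}.$$

The feasible set does not depend on $z$, and the minimum is attained at a vertex.

Fix $z\in Nu_f$. For each $S$, an optimal vertex yields an affine function $a_S$ of polynomial encoding length such that $a_S\ge h_S^f$ everywhere and $a_S(z)=h_S^f(z)$. For singletons, $a_{\{i\}}(z')=z_i^*-z'_i$. Let $\hat\theta(z')$ be the sorted list of the numbers $a_S(z')$. Then

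$$\hat\theta(z)=\theta_f(z)\le_L\theta_f(z')\le_L\hat\theta(z')\qquad(z'\in Z). \tag{6}$$

The vertices of $Z$ have polynomial encoding length. Hence $Z$ is described by inequalities each of which has polynomial encoding length (Schrijver 1986, Theorem 10.2). Consider the linear equations in $z'$ given by those inequalities that are tight at $z$, together with the equations $a_S(z')=a_T(z')$ for all $S,T$ with $a_S(z)=a_T(z)$.

Suppose this system has a solution $z+\delta$ with $\delta\ne0$. For small $|\tau|$ the point $z+\tau\delta$ lies in $Z$, and all ties and strict inequalities among the $a_S$ persist. Therefore

$$\hat\theta(z+\tau\delta)=\hat\theta(z)+\tau q$$

for a fixed vector $q$. The singletons show that $q\ne0$, so one of the two signs of $\tau$ contradicts (6).

Thus $z$ is the unique solution of the system. It is determined by $n$ of the equations, and Cramer's rule gives the bound. □

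For the second obstacle we test exponentially many equalities at once by a sum of squares. This is a standard use of the closure properties of counting functions, see Fenner, Fortnow and Kurtz (1994).

**Theorem 5:** If $f$ is polynomial-time computable, the recognition problem is in $\mathrm{coNP}^{\mathrm{PP}}$.

*Proof:* Membership in $Z$ is tested by linear programming, so let $z\in Z$. By Lemma 4, $z\notin Nu_f$ if and only if some $z'\in Z$ of polynomial encoding length has $\theta_f(z')<_L\theta_f(z)$.

Let $\nu_z(r)$ be the multiplicity of $r$ in $\theta_f(z)$. The last inequality holds if and only if some entry $r$ of $\theta_f(z)$ satisfies

$$\nu_{z'}(r)<\nu_z(r)\qquad\text{and}\qquad\sum_{r'>r}\big(\nu_z(r')-\nu_{z'}(r')\big)^2=0. \tag{7}$$

Let $P_r(z,z')$ be the number of ordered pairs of coalitions $(S,T)$ with $h^f_S(z)=h^f_T(z')>r$. The sum in (7) equals

$$P_r(z,z)-2P_r(z,z')+P_r(z',z').$$

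A single excess is computed by one linear program, so $\nu$ and $P$ are $\#\mathrm P$ functions. To certify $z\notin Nu_f$, guess $z'$ and a coalition whose excess at $z$ is $r$. Then check $z'\in Z$, and verify (7) with five counting queries. □

### 6.2 A Matching Lower Bound

**Theorem 6:** Let $f$ be polynomial-time computable, with $f(t)>1$ for some $t$. Then the recognition problem is $\mathrm{coNP}^{\mathrm{PP}}$-hard. It is also $\mathrm{NP}^{\mathrm{PP}}$-hard to find a vector at distance less than 1 from $Nu_f$ in the maximum norm. Both statements hold for games whose nucleolus is a singleton. For $f(t)=t$ they hold with integer data of absolute value $O(n^2)$.

*Proof:* We first show that $\Gamma(\Phi)$ has a short description when $\Phi$ is the set of satisfying assignments of a formula in conjunctive normal form, truth values being identified with signs. We may assume that no variable occurs twice in a clause.

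A clause $\gamma$ with variable set $J_\gamma$ is falsified by exactly one assignment $v^\gamma\in\{\pm1\}^{J_\gamma}$. The inequalities (4) for all vertices extending $v^\gamma$ are together equivalent to

$$\sum_{j\in J_\gamma}v_j^\gamma y_j+\sum_{j\notin J_\gamma}|y_j|\le d-\tfrac12.$$

With additional variables $r_1,\dots,r_d$, we may therefore replace (3) and (4) by

$$-r_j\le y_j\le r_j,\qquad r_j+\varepsilon\le1\qquad(j=1,\dots,d),$$

$$2\sum_{j\in J_\gamma}v_j^\gamma y_j+2\sum_{j\notin J_\gamma}r_j\le2d-1\qquad(\text{all clauses }\gamma).$$

This leaves $Z$ unchanged, and the MOLP can now be written down in polynomial time. For $f(t)=t$ we have $n=2d$, $K=3n+1$, $L=6n$ and $M=6n^2+24n+8$.

Next take an instance $\psi(a,b)$ of E-MAJSAT, with $a\in\{0,1\}^k$, $b\in\{0,1\}^q$ and $q\ge1$. Let $\omega(a)$ be the number of $b$ that falsify $\psi(a,b)$. The answer is yes exactly when $\omega(a)<2^{q-1}$ for some $a$.

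Let $[a]$ be the integer with binary digits $a$. For $u=(a_0,a)\in\{0,1\}^{k+1}$ define

$$\kappa(0,a)=2^k\cdot2^q+[a],\qquad \kappa(1,a)=2^k\big(2\omega(a)+1\big)+[a].$$

This is a $\#\mathrm P$ function of $(\psi,u)$. We can thus construct in polynomial time a circuit that, for each $u$, accepts exactly $\kappa(u)$ witnesses. Introduce a variable for each gate, clauses that determine its value, and a clause requiring acceptance. The resulting formula in $(u,w)$ has exactly $\kappa(u)$ satisfying assignments $w$ for each $u$. Adding variables fixed by unit clauses if necessary, we have $p\ge2$. Form the game $\Gamma(\Phi)$ of this formula, with $m=k+1$.

The function $\kappa$ is injective: on division by $2^k$, the remainder determines $a$ and the parity of the quotient determines $a_0$. So it has a unique minimizer $u^*$, and Theorem 3 gives $Nu_f=\{z^{u^*}\}$.

If the answer is no, then $2\omega(a)+1>2^q$ for all $a$, and $u^*=(0,\dots,0)$. If it is yes, then $2\omega(a)+1\le2^q-1$ for some $a$, and $u^*$ has $a_0=1$. Hence the payoff indexed by $(0,\dots,0)$ lies in $Nu_f$ exactly when the answer is no.

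Finally, the payoff of player $1^+$ at $z^{u^*}$ is $\pm1$, with sign determined by $a_0$. An approximation with error less than 1 therefore reveals the answer. □

### 6.3 The Number of Linear Programs

The construction also gives a bound that requires no assumption from complexity theory. Consider a deterministic method that knows the objectives and reaches the constraints only through a solver. In each step it submits a linear program in one decision vector $x\in\mathcal A$ and any bounded auxiliary variables, with additional linear constraints of its own choice. The solver reports infeasibility, or returns some optimal primal and dual solutions together with the active constraints. For $f\equiv1$, the algorithm of Christensen et al. needs at most $2n$ such steps.

**Theorem 7:** Let $s$ be the least integer with $f(s)>1$, and let $n=2d+s-2$ with $d\ge3$. A method of this kind that finds a point of $Nu_f$ for all $n$-player games with $X=Z$ needs at least $2^d-4$ linear programs in the worst case. For $f(t)=t$ this number is $2^{n/2}-4$.

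*Proof:* Take $p=2$. For a vertex $v=(u,w)$, let $\Gamma_v$ be the game in which $\Phi$ omits only $v$. By Theorem 3 its nucleolus is $\{z^u\}$.

Answer every program as if (4) were absent. A report of infeasibility is then valid for every $\Gamma_v$. An optimal solution, with its multipliers and active constraints, is valid for $\Gamma_v$ unless it has $v\cdot y\ge d-\frac12$. This excludes at most one $v$, because $(v+v')\cdot y\le2d-2$ for distinct vertices $v,v'$.

After fewer than $2^d-4$ programs at least five vertices remain. Two of them have different parts $u$, and their games have different nucleoli. □

## 7 A Characterization of the Admissible Weights

A *solution concept* $\sigma$ assigns to every game in $\mathcal G^{MOLP}$ a non-empty subset of its payoff set. The *reduced game* on $S$ at $z\in X$ keeps the characteristic sets of the coalitions within $S$ and has payoff set $\{z'_S\mid(z'_S,z_{N\setminus S})\in X\}$. The *reduced game property* requires that whenever $\sigma$ selects $z$, it selects $z_S$ in this reduced game.

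Christensen et al. proved that $Nu$ is the only solution concept that has this property and is included in the least core. With a weight above 1 there is no such concept at all.

**Lemma 8:** If $f(t)>1$ for some $t$, no solution concept on $\mathcal G^{MOLP}$ is included in $Lcore_f$ and has the reduced game property.

*Proof:* Let $s$ and $\rho$ be as in section 4, and number the players $0,1,\dots,s$. Let $Z$ be the convex hull of

$$(1,0,0,\dots,0),\qquad(0,1,0,\dots,0),\qquad(-\rho,1,\tfrac12,\dots,\tfrac12).$$

Let $X$ consist of the points $z(\tau)=(1-\tau,\tau,0,\dots,0)$ with $0\le\tau\le1$. Put $T=\{1,\dots,s\}$ and $\tau^*=\rho/(1+\rho)>\frac12$.

The excesses of $\{0\}$ and $T$ are $\tau$ and $\rho\min\{1-\tau,\frac12\}$. Both equal $\tau^*$ at $\tau=\tau^*$, and at every other $\tau$ one of them is larger than $\tau^*$.

At $z(\tau^*)$ all other excesses are below $\tau^*$:

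- A proper subcoalition of $T$ has excess at most $\frac12$.
- A coalition containing 0 and 1 has excess 0, since $z_0+z_1\le1$ on $Z$.
- A coalition containing 0 and some $i\ge2$, but not 1, has weight at most $\rho$. Player 0 accepts a coefficient of at most $\tau^*/(1+\rho)$ on the third vertex of $Z$, and player $i$ gains half of that coefficient. So the excess is less than $\tau^*$.

Hence $Lcore_f=\{z(\tau^*)\}$.

In the reduced game on $\{0,1\}$ at this point, the payoff set is $\{(1-\tau,\tau)\mid0\le\tau\le1\}$, and the excesses are $\tau$, $1-\tau$ and 0. Its least core is $\{(\frac12,\frac12)\}$, which does not contain $(1-\tau^*,\tau^*)$. □

The preceding results combine into our main theorem.

**Theorem 9:** For a weight function $f$ the following statements are equivalent.

1. $f(t)\le1$ for all $t$.
2. $Nu_f=Nu$ on $\mathcal G^{MOLP}$.
3. $Nu_f$ is a singleton for every game with $X=Z$.
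4. Some solution concept on $\mathcal G^{MOLP}$ is included in $Lcore_f$ and has the reduced game property.

If $f$ is polynomial-time computable, the recognition problem is solvable in polynomial time when these statements hold, and is $\mathrm{coNP}^{\mathrm{PP}}$-complete when they do not.

*Proof:* By Theorem 1, statement 1 implies 2, and 2 implies 3. Statement 2 also implies 4, since $Nu$ has the reduced game property (Christensen et al. 1996, Theorem 6). If 1 fails, then 3 fails by Theorem 3, and 4 fails by Lemma 8.

When 2 holds, the polynomial algorithm of Christensen et al. (1996, section 4) computes $Nu_f$. When 1 fails, Theorems 5 and 6 give completeness. □

## 8 Concluding Remarks

Among positive weights depending on coalition size, the results of Christensen, Lind and Tind cannot be extended to any solution other than the one they studied. They already fail for the weight function with $f(2)=1.001$ and all other weights equal to 1.

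The difficulty does not lie in evaluating an excess, which takes one linear program. Nor does it lie in finding the least core of the hard games, which Lemma 2 gives explicitly. It comes from the multiplicities in the list of excesses. When excesses are affine, as in TU-games, averaging two payoffs removes from the top level every coalition that is not there at both, so nothing has to be counted. Concave excesses do not permit this, and a single weight above 1 lets them take part in the decision.

Our constructions use growing numbers of objectives and of decision variables. We have not determined the complexity when one of these numbers is fixed.

## References

- Christensen F, Lind M, Tind J (1996) On the nucleolus of NTU-games defined by multiple objective linear programs. *Mathematical Methods of Operations Research* 43:337–352
- Chvátal V, Cook W, Hartmann M (1989) On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications* 114/115:455–499
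- Derks J, Haller H (1999) Weighted nucleoli. *International Journal of Game Theory* 28:173–187
- Faigle U, Kern W, Kuipers J (1998) Computing the nucleolus of min-cost spanning tree games is NP-hard. *International Journal of Game Theory* 27:443–450
- Fenner SA, Fortnow LJ, Kurtz SA (1994) Gap-definable counting classes. *Journal of Computer and System Sciences* 48:116–148
- Greco G, Malizia E, Palopoli L, Scarcello F (2010) Non-transferable utility coalitional games via mixed-integer linear constraints. *Journal of Artificial Intelligence Research* 38:633–685
- Greco G, Malizia E, Palopoli L, Scarcello F (2015) The complexity of the nucleolus in compact games. *ACM Transactions on Computation Theory* 7(1), Article 3
- Grotte JH (1970) Computation of and observations on the nucleolus, the normalized nucleolus, and the central games. Master's thesis, Cornell University
- Kalai E (1975) Excess functions for cooperative games without sidepayments. *SIAM Journal on Applied Mathematics* 29:60–71
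- Littman ML, Goldsmith J, Mundhenk M (1998) The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research* 9:1–36
- Martínez Mori JC, Toriello A (2025) Linear production games with non-transferable utilities. arXiv:2506.05251
- Raghavachari M (1969) On connections between zero-one integer programming and concave programming under linear constraints. *Operations Research* 17:680–684
- Schmeidler D (1969) The nucleolus of a characteristic function game. *SIAM Journal on Applied Mathematics* 17:1163–1170
- Schrijver A (1986) *Theory of linear and integer programming*. John Wiley & Sons
- Toda S (1991) PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing* 20:865–877
- Wallmeier E (1983) Der f-Nukleolus und ein dynamisches Verhandlungsmodell als Lösungskonzepte für kooperative n-Personenspiele. Dissertation, Universität Münster
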